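\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Hb}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Regular Variation in Hilbert Spaces from\\ the Leading Eigenvalue of Extremal PCA}
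\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) of functional extremes diagonalizes the covariance operator of $X/\|X\|$ given $\|X\|>t$. If $X$ is regularly varying, this operator converges as $t\to\infty$, whichever equivalent inner product is used. We prove a converse that involves a single eigenvalue. Let $X$ take values in a separable Hilbert space, with moment index $\alpha\in(0,\infty)$. Suppose that the proportion of variance explained by the first component converges in every equivalent inner product, and that one of the limits is neither $0$ nor $1$. Then $\|X\|$ is regularly varying and the extreme angles are tight. Unless $\alpha$ is an even integer, $X$ itself is regularly varying up to its sign, and the limiting proportions determine the symmetrized angular measure. They determine $\alpha$ in all cases. The proof identifies the eigenvalue with the slope of a convex function on the space of inner products. Examples show that the exceptions cannot be removed.
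\end{abstract}

\tableofcontents

\section{Introduction}

When curves such as load profiles or pollutant concentrations are recorded, it is useful to describe the largest ones by a few typical shapes. PCA of extremes does this by keeping the observations with large norm, rescaling them to the unit sphere and diagonalizing their second moment. The method was developed for random vectors by \citet{CT} and \citet{DS}, see the review by \citet{CSW}, and was carried over to Hilbert spaces by \citet{CHS}. The guarantees in these works rest on regular variation (RV). In particular, Theorem~4.1 of \citet{CHS} states that if $X$ is RV, then the covariance operator $C_t$ of $X/\|X\|$ given $\|X\|>t$ converges as $t\to\infty$.

The inner product enters the method at every stage: it selects the extremes, rescales them and defines the eigenvalues. It is also a modelling choice, since one may change units or weight some hours of the day more than others. Passing to an equivalent inner product amounts to analyzing $TX$ instead of $X$, for a bounded invertible operator $T$. This preserves RV. Under RV, the scree plot of the extremes therefore settles at high thresholds for every $T$.

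This suggests a question: \emph{is regular variation the only possible reason for the scree plots to settle?} There are grounds for doubt. The radii have been discarded, so no power law is in sight. A covariance operator retains only second moments of the angle, and its spectrum retains no direction at all. Finally, in infinite dimension the angles may leave every compact set while the spectrum stays fixed. We show that the answer is nevertheless essentially yes, and that the first point of the scree plot is enough.

The closest results known to us start from much more information. Theorem~3.1 of \citet{CHS} derives RV from three inputs: regular variation of $\|X\|$, a candidate limit law on the sphere, and weak convergence of all one-dimensional projections of the angle. The Hilbert space theory is extended to Banach spaces in \citet[Section~3.7]{BMM}. In $\R^d$, the Cram\'er--Wold theorems of \citet{BDM} and \citet{BL} derive RV from power-law asymptotics for all linear forms, with exceptions at integer indices \citep{HLb}. Here neither a power law nor a limit distribution is assumed. The spectrum of the unthresholded angular covariance matrix is studied in robust statistics, where \citet{DTV} show that it determines the spectrum of the shape matrix of an elliptical law. We know of no earlier converse to the convergence of extremal PCA, even in the plane.

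We prove two results. $(i)$ Section~\ref{sec:rigid} treats measures whose leading eigenvalue does not depend on the threshold at all. Once symmetrized, such a measure is homogeneous unless it is carried by a line, and the eigenvalue, as a function of $T$, identifies it (Theorem~\ref{thm:rigid}). The key observation is that the angular covariance is the gradient in $T$ of the expected shortfall of $\log\|TX\|$. This function is geodesically convex, and in the plane the leading eigenvalue gives the length of its gradient. We can then use the principle, due to \citet{BCD}, that a convex function bounded below is determined up to a constant by the length of its gradient. $(ii)$ Section~\ref{sec:main} deduces the asymptotic converse (Theorem~\ref{thm:main}). Tightness comes from a gliding hump argument, and the radial tail is handled with P\'olya peaks, as in the Mercerian theorems of Drasin and Shea \citep[Chapter~5]{BGT}. A consequence is that RV is essentially necessary for the consistency of the empirical procedure in all inner products. Section~\ref{sec:ex} shows what fails when a hypothesis is dropped. The longer technical proofs are in the Appendix.

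\section{Background and Preliminaries}

Throughout, $\Hb$ is a real separable Hilbert space of dimension at least $2$, possibly infinite, and $\GL(\Hb)$ is the group of bounded invertible operators. We fix an orthonormal basis $(e_i)$ and write $P_N$ for the projection onto its first $N$ vectors ($P_N=I$ if $N\ge\dim\Hb$). The operator, Hilbert--Schmidt and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$. For $x\ne0$ let $\theta(x)=x/\|x\|$, and let $q(x)=\theta(x)\otimes\theta(x)$ be the projection onto the line through $x$. Put $q(0)=0$. The trace distance between two such projections is twice the sine of their angle, so
\begin{equation}\label{eq:q}
\|q(x)-q(y)\|_1\le2\min\Big(1,\frac{\|x-y\|}{\max(\|x\|,\|y\|)}\Big).
\end{equation}

\subsection{Regular Variation and Compactness}

Let $M_0$ be the set of Borel measures on $\Hb\setminus\{0\}$ that are finite outside every ball around $0$. Convergence in $M_0$ is tested on bounded continuous functions vanishing near $0$. It is metrizable and satisfies the Portmanteau theorem \citep{HLa}. For $\beta>0$ and a probability measure $\sigma$ on the unit sphere, define $\nu_{\beta,\sigma}\in M_0$ by
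\[
\nu_{\beta,\sigma}\{\|x\|>r,\ \theta(x)\in B\}=r^{-\beta}\sigma(B).
\]
For an unbounded random element $X$, set $\Fb(t)=\PP(\|X\|>t)$ and $\mu_t=\PP(X\in t\,\cdot\,)/\Fb(t)$. Then $X$ is RV with index $\beta$ and angular measure $\sigma$ if and only if $\mu_t\to\nu_{\beta,\sigma}$ in $M_0$. Whether or not $X$ is RV, its \emph{moment index} is
\[
\alpha=\sup\{a\ge0:\E\|X\|^a<\infty\}=\liminf_{t\to\infty}\frac{-\log\Fb(t)}{\log t}.
\]

We shall use the following form of Prokhorov's theorem, see \citet[Section~2]{HLa} and \citet[Section~1.8]{VW}. A sequence $(\mu_n)$ is relatively compact in $M_0$ if $\limsup_n\mu_n\{\|x\|>r\}$ is finite for all $r>0$ and tends to $0$ as $r\to\infty$, and if
\begin{equation}\label{eq:afd}
\lim_{N\to\infty}\limsup_{n\to\infty}\mu_n\{\|(I-P_N)x\|>\varepsilon\}=0\qquad\text{for all }\varepsilon>0.
\end{equation}

\subsection{Angular Covariance under a Change of Inner Product}

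For $\mu\in M_0$, $r>0$ and a bounded operator $L$ from $\Hb$ to a separable Hilbert space, put
\[
S^\mu_r(L)=\int_{\{\|Lx\|>r\}}q(Lx)\,\mu(\mathrm dx),\qquad m^\mu_r(L)=\mu\{\|Lx\|>r\}=\tr S^\mu_r(L).
\]
We omit $\mu$ when it is clear. Both quantities are right-continuous in $r$. Suppose that $\mu\{\|Lx\|=r\}=0$, which excludes only countably many $r$. Then, in trace norm,
\begin{equation}\label{eq:cont}
S^\mu_r(L_n)\to S_r^\mu(L)\ \text{ if }L_n\to L\text{ strongly},\qquad
S^{\mu_n}_r(L)\to S_r^\mu(L)\ \text{ if }\mu_n\to\mu\text{ in }M_0.
\end{equation}
Both statements follow from \eqref{eq:q} and dominated convergence, the second through Skorokhod's representation. For $\mu=\nu_{\beta,\sigma}$,
\begin{equation}\label{eq:hom}
S_r(T)=r^{-\beta}\int\|Tw\|^\beta q(Tw)\,\sigma(\mathrm dw),\qquad m_r(T)=r^{-\beta}\int\|Tw\|^\beta\sigma(\mathrm dw).
\end{equation}

The objects of this paper are, for $T\in\GL(\Hb)$,
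\[
C_t(T)=\E\big[\,q(TX)\bigm|\|TX\|>t\,\big]\qquad\text{and}\qquad\lambda_t(T)=\|C_t(T)\|.
\]
Since $C_t(T)$ has trace one, its leading eigenvalue $\lambda_t(T)$ is the proportion of (uncentered) variance explained by the first component. The same definitions make sense for an operator $J$ that is bounded and bounded below, with values in another Hilbert space. By polar decomposition $\lambda_t(J)=\lambda_t((J^*J)^{1/2})$, and $(J^*J)^{1/2}\in\GL(\Hb)$.

\section{Measures with a Threshold-Free Leading Eigenvalue}\label{sec:rigid}

Call a nonzero $\mu\in M_0$ \emph{scree-stable} with \emph{profile} $\lambda:\GL(\Hb)\to(0,1]$ if $\int\log_+\|x\|\ud\mu<\infty$ and
\begin{equation}\label{eq:stable}
\|S_r(T)\|=\lambda(T)\,m_r(T)\qquad\text{for all }T\in\GL(\Hb),\ r>0.
\end{equation}
By right-continuity it is enough to check this, for each $T$, outside a countable set of values of $r$. Clearly $\lambda(cT)=\lambda(T)$ for $c>0$, and invertible linear images of a scree-stable measure are scree-stable. By \eqref{eq:hom}, every $\nu_{\beta,\sigma}$ is scree-stable. The aim of this section is the converse. We begin with two simple properties.

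\begin{lemma}\label{lem:elem}
Let $\mu$ be scree-stable with profile $\lambda$.
\begin{enumerate}
\item The profile is continuous. It is identically $1$ if $\mu$ is carried by a line through $0$, and everywhere less than $1$ otherwise.
\item Let $P_W$ be the orthogonal projection onto a closed subspace $W$, and let $\mu_W$ be the image of $\mu$ under $P_W$, restricted to $W\setminus\{0\}$. If $\mu_W\ne0$, it is scree-stable with profile $\lambda_W(T)=\lim_{\eta\downarrow0}\lambda(TP_W+\eta(I-P_W))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity and the second assertion follow by passing to the limit in \eqref{eq:stable} with \eqref{eq:cont}. Moreover $\lambda(T)=1$ if and only if every $S_r(T)$ has rank at most one, that is, if and only if $\mu$ is carried by a line.
\end{proof}

\subsection{The Planar Case}

In this subsection $\Hb=\R^2$, and $\mu$ is scree-stable and not carried by a line. Thus $1/2\le\lambda<1$.

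\begin{lemma}[Ellipses carry no mass]\label{lem:ellipse}
We have $\mu\{\|Tx\|=r\}=0$ for all $T\in\GL(\R^2)$ and $r>0$.
\end{lemma}

The proof, given in Appendix~\ref{app:A}, deforms an ellipse slightly so that a chosen part of its mass crosses the threshold. The lemma provides the differentiability needed in the next step, which is the core of the argument.

\begin{proposition}[All Euclidean norms have the same law up to scale]\label{prop:scale}
There is a function $h:\GL(\R^2)\to(0,\infty)$, depending only on the profile, such that
\begin{equation}\label{eq:scale}
m_r(T)=m_{r/h(T)}(I)\qquad\text{for all }T,\ r.
\end{equation}
It is continuous, $h(cT)=c\,h(T)$ for $c>0$, and $\log h(I+B)=\tr(B\Gamma)+o(\|B\|)$ for a symmetric matrix $\Gamma$ with eigenvalues $\lambda(I)$ and $1-\lambda(I)$.
\end{proposition}

\begin{proof}
\emph{Step 1: potentials.} Let $0<p<\mu(\R^2\setminus\{0\})$. By Lemma~\ref{lem:ellipse}, some set $E_p(T)=\{\|Tx\|>r\}$ has mass exactly $p$, and it is unique up to null sets. Define
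\[
u_p(T)=\frac1p\int_{E_p(T)}\log\|Tx\|\ud\mu=\max_E\frac1p\int_E\log\|Tx\|\ud\mu,
\qquad \Gamma_p(T)=\frac1p\int_{E_p(T)}q(Tx)\ud\mu,
\]
where $E$ ranges over Borel sets of mass $p$ bounded away from $0$. This is the usual dual form of the expected shortfall.

As $T'\to T$, the set $\{\|T'x\|>r\}$ tends to $E_p(T)$ in measure, again by Lemma~\ref{lem:ellipse}. It contains or is contained in $E_p(T')$, and its mass tends to $p$. Hence $\mu(E_p(T')\triangle E_p(T))\to0$, and $\Gamma_p$ is continuous. The maximum formula gives
\[
\int_{E_p(T)}\log\frac{\|T'x\|}{\|Tx\|}\ud\mu\le p\,\big(u_p(T')-u_p(T)\big)\le\int_{E_p(T')}\log\frac{\|T'x\|}{\|Tx\|}\ud\mu.
\]
For $T'=(I+B)T$ the integrand is $\tr(Bq(Tx))+O(\|B\|^2)$, uniformly in $x$. Therefore
\begin{equation}\label{eq:grad}
u_p((I+B)T)=u_p(T)+\tr(B\,\Gamma_p(T))+o(\|B\|).
\end{equation}

Call \emph{potential} any function $u=u_p$ obtained in this way, from any $p$ and any scree-stable measure with profile $\lambda$. Write $D_u=\Gamma_p-I/2$ for the traceless part of its gradient. The eigenvalues of $\Gamma_p(T)$ are $\lambda(T)$ and $1-\lambda(T)$, so
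\begin{equation}\label{eq:eik}
\|D_u(T)\|_{\HS}^2=2\,(\lambda(T)-1/2)^2\qquad\text{for every potential }u.
\end{equation}

\emph{Step 2: convexity and coercivity.} Let $\mathcal G=\{T:|\det T|=1\}$. Given $T\in\mathcal G$, every element of $\mathcal G$ has the form $Oe^BT$, with $O$ orthogonal and $B$ symmetric and traceless, and $u(Oe^BT)=u(e^BT)$. Diagonalizing $B$ shows that $s\mapsto\log\|e^{sB}y\|$ is convex, a fact familiar from robust scatter estimation \citep{W}. So $s\mapsto u(e^{sB}T)$ is a maximum of convex functions. Its derivative at $0$ is $\tr(BD_u(T))$. Consequently all potentials have the same set of minimizers on $\mathcal G$, namely
\[
Z=\{T\in\mathcal G:\lambda(T)=1/2\}.
\]

Take linearly independent points $z_1,z_2$ in the support of $\mu$, and $c>0$ such that $\max_i\|Tz_i\|\ge2c\|T\|$ for all $T$. Then $\|Tx\|>c\|T\|$ on one of the two open balls of radius $c$ around $z_1,z_2$. If $p$ is smaller than the masses of both balls, it follows that $u_p(T)\ge\log(c\|T\|)$. Hence $Z$ is nonempty and compact.

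Now let $u$ be any potential and $T_0\in Z$. For large $R$, the compact set $\{e^BT_0:\|B\|=R\}$, with $B$ symmetric and traceless, misses $Z$. So $u\ge u(T_0)+\delta$ on it for some $\delta>0$. By convexity $u(e^BT_0)\ge u(T_0)+\delta\|B\|/R$ for $\|B\|\ge R$. Thus $u$ has compact sublevel sets in $\mathcal G$.

\emph{Step 3: any two potentials differ by a constant.} This is a version of Theorem~3.8 of \citet{BCD} on a curved space; we argue by comparison along a gradient flow, in the manner of \citet{PSV}. Let $u,v$ be potentials. By Peano's theorem, $\dot T=-D_u(T)T$ has a solution from any $T(0)\in\mathcal G$. It stays in $\mathcal G$ because $\tr D_u=0$. By \eqref{eq:grad}, \eqref{eq:eik} and the Cauchy--Schwarz inequality, along this solution
\[
\dot u=-\|D_u\|_{\HS}^2,\qquad\dot v=-\tr(D_uD_v)\ge-\|D_u\|_{\HS}^2.
\]
The solution remains in a compact sublevel set of $u$, so it extends to all positive times, and $\|D_u\|_{\HS}^2$ is integrable along it. It therefore has a cluster point in $Z$. As $v-u$ is nondecreasing along it,
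\[
(v-u)(T(0))\le\min_{\mathcal G}v-\min_{\mathcal G}u.
\]
Exchanging $u$ and $v$ gives equality. Since $u(cT)=u(T)+\log c$, and likewise for $v$, the difference $v-u$ is constant on $\GL(\R^2)$.

\emph{Step 4.} We conclude that $h(T)=\exp(u_p(T)-u_p(I))$ depends only on $T$ and the profile. Its expansion at $I$ is \eqref{eq:grad}. Let $r_T$ be the decreasing rearrangement of $x\mapsto\|Tx\|$ with respect to $\mu$. Then $p\,u_p(T)=\int_0^p\log r_T$. Differentiating in $p$ yields $r_T=h(T)\,r_I$ almost everywhere, which is \eqref{eq:scale}.
\end{proof}

The power law now comes from a differential equation satisfied by all integrals of functions of a quadratic form. It is a range condition of the kind introduced by \citet{J}.

\begin{proposition}[The radial law is a power]\label{prop:power}
There is $\beta>0$, depending only on the profile, such that $m_r(T)=m_1(I)\,h(T)^\beta r^{-\beta}$ for all $T$ and $r$.
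\end{proposition}
\begin{proof}
For positive definite $A=\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$, put $H(A)=h(A^{1/2})^2$. This function is continuous and homogeneous of degree one, with $H(I)=1$ and $(H_a,H_b,H_c)=(\Gamma_{11},2\Gamma_{12},\Gamma_{22})$ at $I$. For $f\in C_c^\infty(0,\infty)$, the functions
\[
\Psi(A)=\int f(\ip{Ax}{x})\ud\mu,\qquad\psi(s)=\int f(s\|x\|^2)\ud\mu
\]
are smooth, $\psi(0+)=0$, and $\Psi=\psi\circ H$ by \eqref{eq:scale}. For some $f$ and $s_0$ we have $\psi'(s_0)\ne0$. Then $H=\psi^{-1}\circ\Psi$ is smooth near $s_0I$, and hence near every $sI$.

Let $\Box=4\partial_a\partial_c-\partial_b^2$. Since $\ip{Ax}{x}=ax_1^2+2bx_1x_2+cx_2^2$, we have $\Box\Psi=0$ for every $f$. That is,
\[
\psi''(H)\,(4H_aH_c-H_b^2)+\psi'(H)\,\Box H=0.
\]
At $A=sI$ we have $4H_aH_c-H_b^2=4\det\Gamma>0$ and $\Box H=\Box H(I)/s$. Thus $s\psi''(s)=(\beta/2-1)\psi'(s)$, where
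\begin{equation}\label{eq:index}
\beta=2-\frac{\Box H(I)}{2\lambda(I)(1-\lambda(I))}
\end{equation}
does not depend on $f$. As $\psi(0+)=0$ and some $\psi$ is nonzero, we get $\beta>0$ and $\psi(s)=s^{\beta/2}\psi(1)$ for every $f$. This means that $m_r(I)=r^{-\beta}m_1(I)$, and \eqref{eq:scale} completes the proof.
\end{proof}

\subsection{From the Plane to a Hilbert Space}

To assemble the planar projections we need a Cram\'er--Wold statement for symmetric measures. In $\R^d$ its uniqueness part is known, see \citet{BDM}, \citet{BL} and \citet[Appendix~C]{BuDM}. Appendix~\ref{app:A} contains a short proof that also covers even indices and infinite dimension.

\begin{lemma}\label{lem:CW}
Let $\mu\in M_0$ be nonzero and symmetric, and let $\beta>0$. Suppose that $\mu\{|\ip xg|>r\}=c(g)r^{-\beta}$ for all $g\in\Hb$ and $r>0$. Then $\mu=K\nu_{\beta,\sigma}$ for some $K>0$ and some $\sigma$. The pair $(\beta,c)$ determines $K$ and all the operators $S_1(T)$, $T\in\GL(\Hb)$. If $\beta$ is not an even integer, it determines $\sigma$.
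\end{lemma}

\begin{theorem}[Rigidity and identification]\label{thm:rigid}
Let $\mu$ be a symmetric scree-stable measure on $\Hb$ with $\lambda(I)<1$. Then $\mu=K\nu_{\beta,\sigma}$ for some $K,\beta>0$ and some $\sigma$. The profile determines $\beta$ and the function $g\mapsto\int|\ip wg|^\beta\sigma(\mathrm dw)$. If $\beta$ is not an even integer, it determines $\sigma$.
\end{theorem}
\begin{proof}
The vectors $g$ such that $\ip xg=0$ for $\mu$-almost every $x$ form a closed subspace. Its orthogonal complement $V$ carries $\mu$, and $\dim V\ge2$. Let $g\ne0$. If $g\perp V$, then $\lambda(I+sq(g))=\lambda(I)<1$ for all $s>0$. Otherwise $\lambda(I+sq(g))\to1$ as $s\to\infty$, by Lemma~\ref{lem:elem} with $W=\R g$. So the profile determines $V$.

Let $W\subset V$ be a plane. The measure $\mu_W$ is scree-stable, is not carried by a line, and has a profile determined by $\lambda$. For $g\in W\setminus\{0\}$, apply Proposition~\ref{prop:power} to $\mu_W$ and $T_\eta=(g\otimes g+\eta I)^{1/2}$, and let $\eta\downarrow0$. By \eqref{eq:cont} and right-continuity,
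\[
\mu\{|\ip xg|>r\}=c(g)\,r^{-\beta_W},\qquad c(g)=m_1(P_W)\lim_{\eta\downarrow0}h_W(T_\eta)^{\beta_W}\in(0,\infty).
\]
Any two nonzero vectors $g,g'\in V$ lie in a common plane. Hence $\beta_W=\beta$ does not depend on $W$, and $c(g)/c(g')$ depends only on the profile. The formula extends to all $g\in\Hb$ with $c(g)=c(P_Vg)$ and $c(0)=0$. Thus two symmetric scree-stable measures with the same profile have the same pair $(\beta,c)$, once one of them is multiplied by a constant. Lemma~\ref{lem:CW} and the identity $c(g)=K\int|\ip wg|^\beta\sigma(\mathrm dw)$ give the result.
\end{proof}

In particular, the tail index of an RV element whose angular measure is not carried by a line is a function of the limits $\lim_t\lambda_t(T)$, although these involve only angles.

\section{Regular Variation from the Convergence of Extremal PCA}\label{sec:main}

We now return to an unbounded random element $X$. Since $q(-x)=q(x)$, the operators $C_t(T)$ do not change when $X$ is multiplied by a sign, even one that depends on $X$. Conclusions must therefore concern the symmetrized element $X^\circ=\epsilon X$, where $\epsilon$ is an independent uniform sign. We write $\mu_t^\circ$ for its rescaled laws.

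\subsection{Compactness of the Rescaled Laws}

Say that a sequence $t_n\to\infty$ is \emph{controlled} if, for some $K,a,b>0$,
\[
\limsup_{n\to\infty}\Fb(rt_n)/\Fb(t_n)\le K(r^{-a}+r^{-b})\qquad\text{for all }r>0.
\]

\begin{proposition}[Tightness is automatic]\label{prop:tight}
Assume that $\lambda_t(T)\to\lambda(T)$ for every $T\in\GL(\Hb)$, with $0<\lambda(I)<1$. If $(t_n)$ is controlled, then $(\mu_{t_n})$ is relatively compact in $M_0$, and its limit points are scree-stable with profile $\lambda$.
\end{proposition}

The proof is in Appendix~\ref{app:B}. Its idea is as follows. If mass escapes, there is a projection that captures a fixed share of the extremes along one sequence of thresholds and almost none along another. Give this projection a large weight and add it to any inner product. Along the first sequence the eigenvalue forgets the original inner product, and along the second it ignores the projection. So $\lambda$ is constant, which turns out to be impossible.

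Controlled sequences are supplied by the next lemma, a form of the theorem on P\'olya peaks of \citet{DrS}. It is also proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:peaks}
If $0<\alpha<\infty$, at least one of the following holds.
\begin{enumerate}
\item Every sequence $t_n\to\infty$ is controlled.
\item For every $\rho$ in some nonempty open subinterval of $(0,\infty)$, there is a sequence $t_n\to\infty$ such that $\limsup_n\Fb(rt_n)/\Fb(t_n)\le r^{-\rho}$ for all $r>0$.
\end{enumerate}
\end{lemma}

\subsection{The Converse Theorem and its Empirical Counterpart}

\begin{theorem}[Characterization of regular variation]\label{thm:main}
Let $X$ have moment index $\alpha\in(0,\infty)$, and assume that $\lambda_t(I)$ tends neither to $0$ nor to $1$. The following are equivalent.
\begin{enumerate}
\item For every $T\in\GL(\Hb)$, the number $\lambda_t(T)$ converges as $t\to\infty$.
\item For every $T\in\GL(\Hb)$, the operator $C_t(T)$ converges in trace norm.
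\item Every sequence $t_n\to\infty$ has a subsequence along which $\mu^\circ_{t_n}$ converges to some $\nu_{\alpha,\sigma}$, and the function $g\mapsto\int|\ip wg|^\alpha\sigma(\mathrm dw)$ is the same for all these limits.
\end{enumerate}
They imply that $\|X\|$ is regularly varying with index $\alpha$. If $\alpha$ is not an even integer, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item $X^\circ$ is regularly varying in $\Hb$ with index $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $X$ is symmetric.

\noindent\textbf{1 $\Rightarrow$ 3.} The limit $\lambda$ satisfies $0<\lambda(I)<1$. By Proposition~\ref{prop:tight} and Theorem~\ref{thm:rigid}, every controlled sequence has a subsequence along which $\mu_{t_n}\to K\nu_{\beta,\sigma}$, where $\beta$ and $g\mapsto\int|\ip wg|^\beta\sigma(\mathrm dw)$ depend only on $\lambda$. Spheres carry no mass in the limit, so $\Fb(rt_n)/\Fb(t_n)\to Kr^{-\beta}$ for all $r$ along this subsequence. Taking $r=1$ gives $K=1$.

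In the second case of Lemma~\ref{lem:peaks} we would obtain $r^{-\beta}\le r^{-\rho}$ for all $r>0$, hence $\beta=\rho$, for every $\rho$ in an interval. This is absurd. So every sequence is controlled. It follows that $\Fb(rt)/\Fb(t)\to r^{-\beta}$ as $t\to\infty$, and therefore $\beta=\alpha$.

\noindent\textbf{3 $\Rightarrow$ 2 $\Rightarrow$ 1.} If $\mu_{t_n}\to\nu=\nu_{\alpha,\sigma}$, then $C_{t_n}(T)\to S^\nu_1(T)/m^\nu_1(T)$ by \eqref{eq:cont}. By Lemma~\ref{lem:CW} this limit does not depend on the subsequence. The second implication is obvious.

Finally, 4 always implies 3. If $\alpha$ is not an even integer, the limits in 3 coincide by Lemma~\ref{lem:CW}, which gives 4.
\end{proof}

\begin{remark}[Nonnegative curves]
Suppose that $X$ takes values in a closed cone $\mathcal K$ with $\mathcal K\cap(-\mathcal K)=\{0\}$, such as the nonnegative functions in $L^2[0,1]$. Then $\mu_t$ is twice the restriction of $\mu_t^\circ$ to $\mathcal K\setminus\{0\}$. This set is open and closed in $(\mathcal K\cup-\mathcal K)\setminus\{0\}$, a closed subset of $\Hb\setminus\{0\}$ carrying every $\mu^\circ_t$. So condition 4 is equivalent to regular variation of $X$ itself.
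\end{remark}

\begin{remark}[Mean squared cosine]
The theorem remains true with $\lambda_t(T)$ replaced by $\|C_t(T)\|_{\HS}$, whose square is the mean squared cosine between two independent extremes. In the plane the two statistics determine each other. Elsewhere we use only that the norm is unitarily invariant, that it is at most the trace norm with equality only in rank at most one, and that a lower bound on it gives a lower bound on the leading eigenvalue. For the last point, $\|C\|\ge\|C\|_{\HS}^2$ when $C\ge0$ has trace one. The proof does not cover the variance explained by the first $p\ge2$ components, which is trivial on planes.
\end{remark}

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $\widehat C_{n,k}(T)$ be the average of $q(TX_i)$ over the $k$ indices with the largest $\|TX_i\|$, ties being broken arbitrarily. This is the estimator whose consistency under RV is Corollary~4.2 of \citet{CHS}, applied to $TX$.

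\begin{corollary}[Consistency requires regular variation]
Let $0<\alpha<\infty$. Suppose that for every $T\in\GL(\Hb)$ there is a number $\lambda(T)$ such that $\|\widehat C_{n,k}(T)\|\to\lambda(T)$ in probability whenever $k=k_n\to\infty$ and $k/n\to0$, and that $0<\lambda(I)<1$. Then $\|X\|$ is regularly varying, and so is $X^\circ$ unless $\alpha$ is an even integer.
\end{corollary}
\begin{proof}
Fix $T$ and $t_j\to\infty$, and let $p_j=\PP(\|TX\|>t_j)$. Choose increasing integers $n_j$ with $n_jp_j\ge j$, and put $k=\lceil np_j\rceil$ for $n_j\le n<n_{j+1}$. Let $\Sigma=\sum_{i\le n}q(TX_i)\ind\{\|TX_i\|>t_j\}$, and let $N$ be the number of nonzero terms. Then
\[
\|k\widehat C_{n,k}(T)-\Sigma\|_{\HS}\le|N-k|,\qquad\E(N-np_j)^2\le k,\qquad\E\|\Sigma-np_jC_{t_j}(T)\|_{\HS}^2\le k.
\]
Hence $\E\|\widehat C_{n,k}(T)-C_{t_j}(T)\|_{\HS}\le(2\sqrt k+2)/k\to0$. So $\lambda_{t_j}(T)\to\lambda(T)$, and Theorem~\ref{thm:main} applies.
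\end{proof}

\section{Illustrative Examples and Counter-examples}\label{sec:ex}

In this section $R$ is a Pareto variable, $\PP(R>r)=r^{-\alpha}$ for $r\ge1$. The first example uses slow oscillation, as do the counter-examples of \citet{HLb} and \citet{BL}. It includes the index $\alpha=2$ to which \citet{CT} standardize their data.

\begin{example}[Every even index is exceptional]
Let $\alpha=2m$ and $X=R(\cos\phi,\sin\phi)$, where $\phi=\log\log(eR)+\pi U/(m+1)$ and $U$ is uniform on $\{0,\dots,2m+1\}$ and independent of $R$. This vector is symmetric and $\lambda_t(I)=1/2$. The limit points of $\mu_t$ are the measures $\nu_{\alpha,\sigma}$ with $\sigma$ uniform on the vertices of a regular $(2m+2)$-gon, in every rotated position. So $X$ is not RV. However, $\ip wg^{2m}$ is a trigonometric polynomial of degree $2m$ in the argument of $w$, so its average over the vertices is the same in every position. Conditions 1--3 therefore hold.
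\end{example}

The next two examples show that the family of inner products cannot be reduced in the two most obvious ways.

\begin{example}[Bounded condition numbers do not suffice]
Fix $b>1$, and let $N$ be integer-valued with $\PP(N\ge n)=b^{-\alpha n}$, $n\ge0$. In $\R^2$, put $X=b^Ne_1$ for even $N$ and $X=b^Ne_2$ for odd $N$. If $\|T\|\|T^{-1}\|<b$, then $\|TX\|$ is an increasing function of $N$. So $C_t(T)$ is a mixture of $q(Te_1)$ and $q(Te_2)$ with weights $w=1/(1+b^{-\alpha})$ and $1-w$, in one order or the other. Both mixtures have the same trace and determinant. The whole scree plot is thus independent of $t$ for all these $T$, although $\|X\|$ is not regularly varying.
\end{example}

\begin{example}[Compact perturbations do not suffice]
Let $(e_i)_{i\ge0}$ be an orthonormal basis and $X=R(e_0+e_{\lfloor R\rfloor})$. If $T\in\GL(\Hb)$ and $T-I$ is compact, then $Te_n-e_n\to0$. Also $\max_n\PP(\lfloor R\rfloor=n\mid R>t)\to0$. It follows that $C_t(T)\to Te_0\otimes Te_0/(1+\|Te_0\|^2)$ in Hilbert--Schmidt norm, and in particular $\lambda_t(I)\to1/2$. Yet the extreme angles are not tight.
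\end{example}

\begin{example}[The four boundary cases]
Condition 1 holds, while $X^\circ$ is not RV with a positive index, in each of the following cases.

If $X$ lies on a line and $\|X\|$ is unbounded but not regularly varying, then $\lambda_t\equiv1$. If $X=Re_{\lfloor R\rfloor}$, a variant of Proposition~3.2 of \citet{CHS}, then $\lambda_t(T)\to0$ for all $T$.

If $X$ is rotation invariant in $\R^2$ and $\Fb$ is slowly varying, then $\alpha=0$ and $C_t(T)\to\E[q(TX)\mid X\ne0]$. If $X$ is standard Gaussian in $\R^2$, then $\alpha=\infty$, and $\lambda_t(T)$ equals $1/2$ when $T$ is a similarity and tends to $1$ otherwise.
\end{example}

Finally, the eigenvalue cannot be replaced by the principal axes. For a rotation invariant $X$ in $\R^2$, the eigenvectors of $TT^*$ are eigenvectors of $C_t(T)$ for every $t$, by symmetry, whatever the law of $\|X\|$.

\appendix

\section{Proofs for Section~\ref{sec:rigid}}\label{app:A}

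\subsection*{Proof of Lemma~\ref{lem:ellipse}}

\emph{Step 1: moving mass across an ellipse.} Fix $T$ and $r$. Let $\tau$ be the image under $x\mapsto Tx/r$ of the restriction of $\mu$ to $\{\|Tx\|=r\}$. It is a finite measure on the unit circle. Put $S=S_r(T)$ and $\kappa=\lambda(T)^2+(1-\lambda(T))^2\in[1/2,1)$, and for symmetric matrices define
\[
Q(A,A')=\kappa\tr A\,\tr A'-\tr(AA'),\qquad Q(A)=Q(A,A).
\]
Scree-stability gives $Q(S)=0$, whereas $Q(q(v))=\kappa-1<0$ for every unit vector $v$.

For such $v$ and $0<\delta<1$, let $K$ be the set of unit vectors $w$ with $\ip wv^2>1-\delta$, and let $S_K=\int_Kq\ud\tau$. Put $B=q(v)-(1-\delta)I$ and $T_s=(I+sB)^{1/2}T$. As $\|T_sx\|^2=\|Tx\|^2+s\ip{BTx}{Tx}$, dominated convergence gives $S_r(T_s)\to S+S_K$ when $s\downarrow0$. The profile is continuous, so $Q(S+S_K)=0$, that is,
\begin{equation}\label{eq:cap}
2Q(S,S_K)+Q(S_K)=0.
\end{equation}
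If $v$ is in the support of $\tau$, then $S_K/\tau(K)\to q(v)$ as $\delta\downarrow0$. Dividing \eqref{eq:cap} by $\tau(K)$, we get
\begin{equation}\label{eq:point}
2Q(S,q(v))=(1-\kappa)\,\tau\{v,-v\}.
\end{equation}

We claim that \emph{if $\tau$ has finitely many atoms, it has no other mass}. Otherwise the support of its diffuse part is infinite, so it contains a point $v$ such that $K$ is free of atoms for small $\delta$. Integrating \eqref{eq:point} over $K$ gives $Q(S,S_K)=0$, and then $Q(S_K)=0$ by \eqref{eq:cap}. This contradicts $Q(S_K)/\tau(K)^2\to\kappa-1$. It therefore suffices to prove that $\mu$ has no atom.

\emph{Step 2: all atoms lie on one line.} If not, after a linear change of variables, $e_1$ and $e_2$ are atoms. For $|s|<1/2$ consider the ellipses $x_1^2+x_2^2+2sx_1x_2=1$. Any two meet only at $\pm e_1,\pm e_2$, so one of them carries no other mass. Write it as $\{\|Tx\|=1\}$ and apply Step~1. Let $A_i=\mu\{e_i,-e_i\}\,q(Te_i)$. The form $Q$ vanishes at $S$, at $S+A_1$ and $S+A_2$ by \eqref{eq:cap}, and at $S+A_1+A_2=\lim_{r\uparrow1}S_r(T)$. Hence $Q(A_1,A_2)=0$. But $Q(q(Te_1),q(Te_2))=\kappa-s^2>0$.

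\emph{Step 3: every nonzero linear form is unbounded on the support of $\mu$.} Suppose that one such form is bounded there. If the support is unbounded, then as $r\to\infty$ the matrix $S_r(I)/m_r(I)$ tends to the projection onto the kernel of the form, so $\lambda(I)=1$. If the support is bounded, let $z$ be a point of it with maximal norm, and put $T=I+q(z)$. On the support $\|Tx\|\le2\|z\|$, with equality only at $\pm z$. So $S_r(T)/m_r(T)\to q(z)$ as $r\uparrow2\|z\|$, and $\lambda(T)=1$. Both conclusions contradict Lemma~\ref{lem:elem}.

\emph{Step 4: there is no atom.} Suppose, after a linear change of variables, that $a=\mu\{e_1,-e_1\}>0$. For $b\in\R$ and $0\le\eta\le1$ put
\[
T_{b,\eta}x=(x_1-bx_2,\ \eta x_2),\qquad\Phi(b,\eta)=\int\log_+\|T_{b,\eta}x\|\ud\mu.
\]
Let $\eta>0$. By Steps 1 and 2, the ellipse $\{\|T_{b,\eta}x\|=1\}$ carries mass only at $\pm e_1$, where the integrand vanishes for all $b$. The integrand is $1/\eta$-Lipschitz in $b$, and vanishes near $x=0$ locally uniformly in $b$. We may therefore differentiate under the integral:
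\[
\partial_b\Phi(b,\eta)=-\eta^{-1}\big(S_1(T_{b,\eta})\big)_{12}.
\]
By Fatou's lemma $\Phi(b,\eta)\ge\Phi(b,0)\to\infty$ as $|b|\to\infty$, while $\Phi(0,\eta)\le\Phi(0,1)<\infty$. So $\Phi(\cdot,\eta)$ has a minimizer $b_\eta$, bounded uniformly in $\eta$, and $S_1(T_{b_\eta,\eta})$ is diagonal. Call its entries $s_1,s_2$.

Let $\eta\to0$ along a sequence for which $b_\eta\to b$. Fatou's lemma and Step~3 give
\[
\liminf s_1\ge\mu\{|x_1-bx_2|>1\}>0.
\]
On the other hand, for a fixed $c>0$ we have $s_2\le\int_{\{\|x\|>c\}}\min(1,\eta^2x_2^2)\ud\mu\to0$. Thus $s_1>s_2$ for some $\eta$. Using \eqref{eq:stable} at $r=1$ and as $r\uparrow1$, we find
\[
\frac{s_1}{s_1+s_2}=\lambda(T_{b_\eta,\eta})=\frac{s_1+a}{s_1+s_2+a}.
\]
This forces $s_2=0$ and $\lambda(T_{b_\eta,\eta})=1$, a contradiction.\qed

\subsection*{Proof of Lemma~\ref{lem:CW}}

Let $L$ have finite rank, let $G$ be a standard Gaussian vector in its range, and let $\xi$ be a standard normal variable. Denote by $\varrho$ the image of $\mu$ on $(0,\infty)$ under $x\mapsto\|Lx\|$. Since $\ip x{L^*G}$ has the law of $\|Lx\|\xi$, Tonelli's theorem gives
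\[
\E[c(L^*G)]\,r^{-\beta}=\int\PP(y|\xi|>r)\,\varrho(\mathrm dy)=\int_r^\infty\Big(\sqrt{2/\pi}\int y^{-1}e^{-s^2/(2y^2)}\varrho(\mathrm dy)\Big)\mathrm ds.
\]
The left side is finite because $c(g)\le\|g\|^\beta m_1(I)$. The inner integral is a Laplace transform in $s^2/2$, so this identity determines $\varrho$. It is satisfied by the measure with tail $r^{-\beta}\,\E[c(L^*G)]/\E|\xi|^\beta$. Approximating a bounded $L$ by $LP_N$ and using \eqref{eq:cont}, we conclude that $m_r(L)=r^{-\beta}m_1(L)$ for every bounded $L$, with $m_1(L)$ determined by $(\beta,c)$. In particular $K=m_1(I)>0$ is so determined.

We next adapt Strichartz's proof of Helgason's support theorem, as presented in \citet{BL}. Fix $g\in\Hb$ and an integer $k\ge1$, and put $\gamma=\beta/2$. The image of $\mu$ under $x\mapsto\|x\|^2$ has density $K\gamma y^{-\gamma-1}$. Let $a_\mu(y)$ be the conditional mean of $\ip{\theta(x)}g^{2k}$ given $\|x\|^2=y$, which is a bounded function. Let $\mu'$ satisfy the hypotheses with the same $(\beta,c)$. By the first paragraph,
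\[
\int f\big(\|x\|^2+s\ip xg^2\big)\ud(\mu-\mu')=0
\]
for $f\in C_c^\infty(0,\infty)$ and $s$ near $0$. Differentiating $k$ times at $s=0$ yields
\[
\int_0^\infty f^{(k)}(y)\,y^{k-\gamma-1}\,(a_\mu-a_{\mu'})(y)\ud y=0.
\]
So $y^{k-\gamma-1}(a_\mu-a_{\mu'})$ is almost everywhere a polynomial of degree less than $k$. In other words, $a_\mu-a_{\mu'}$ is a linear combination of the powers $y^{\gamma-j}$, $0\le j<k$. Being bounded on $(0,\infty)$, it is constant, and it is zero if $\gamma$ is not an integer.

Take $\mu'=s^\beta\mu(s\,\cdot\,)$ with $s>0$. Then $a_\mu(s^2y)-a_\mu(y)$ is almost everywhere constant, and iteration shows that the constant is $0$, since $a_\mu$ is bounded. As $s$ is arbitrary, $a_\mu$ is almost everywhere constant. Thus the even moments of $\ip{\theta(x)}g$ under $\mu(\,\cdot\mid\|x\|>r)$ do not depend on $r$. The odd moments vanish by symmetry. These moments, for all $g$, determine the law $\sigma$ of $\theta(x)$, so $\mu=K\nu_{\beta,\sigma}$. If $\gamma$ is not an integer, the previous paragraph shows that $(\beta,c)$ determines $\sigma$.

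Finally, by \eqref{eq:hom}, the derivative of $s\mapsto m_1((I+sB)T)$ at $0$ is $\beta\tr(BS_1(T))$ for every bounded $B$. So $S_1(T)$ is determined by $(\beta,c)$ in all cases.\qed

\section{Proofs for Section~\ref{sec:main}}\label{app:B}

\subsection*{Proof of Proposition~\ref{prop:tight}}

A small change of operator can move much mass across a given threshold. Averaging over the threshold removes this difficulty. Write $\ell_r(L)=\|S_r(L)\|/m_r(L)$, with $0/0=0$.

\begin{lemma}\label{lem:avg}
Let $\mu\in M_0$ and $\rho>0$. Let $L,L'$ be operators of norm at most $2$ with the same target space, and assume $m_{2\rho}(L)>0$. Then
\[
\frac1\rho\int_\rho^{2\rho}|\ell_r(L)-\ell_r(L')|\ud r\le\frac{6\,d^\rho(L-L')}{m_{2\rho}(L)},\qquad
d^\rho(A):=\int_{\{\|x\|>\rho/2\}}\min\Big(1,\frac{\|Ax\|}\rho\Big)\ud\mu.
\]
\end{lemma}
\begin{proof}
Both the operator norm and the trace are $1$-Lipschitz for the trace norm. Hence $|\ell_r(L)-\ell_r(L')|\le2\|S_r(L)-S_r(L')\|_1/m_{2\rho}(L)$ for $r\le2\rho$. For $y=Lx$, $y'=L'x$ and $r\ge\rho$, the operator $\ind\{\|y\|>r\}q(y)-\ind\{\|y'\|>r\}q(y')$ vanishes unless $\max(\|y\|,\|y'\|)>\rho$, which forces $\|x\|>\rho/2$. In that case its trace norm is at most
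\[
\|q(y)-q(y')\|_1+\big|\ind\{\|y\|>r\}-\ind\{\|y'\|>r\}\big|.
\]
By \eqref{eq:q}, the average of this bound over $r\in[\rho,2\rho]$ is at most $3\min(1,\|y-y'\|/\rho)$.
\end{proof}

Write $\mu_n=\mu_{t_n}$ and let $d_n^\rho$ be the corresponding functional. Subsequences will not be relabelled. For an operator $J$ that is bounded and bounded below, the quantity $\ell_r(J)$ computed from $\mu_n$ equals $\lambda_{rt_n}(J)$. It converges, for each $r$, to $\lambda(J):=\lambda((J^*J)^{1/2})$. By bounded convergence we may thus pass to the limit on the left side of Lemma~\ref{lem:avg}. For the right side, note that for every $R>0$,
\begin{equation}\label{eq:split}
d_n^\rho(A)\le\frac R\rho\int_{\{\|x\|>\rho/2\}}\|A\theta(x)\|\ud\mu_n+\mu_n\{\|x\|>R\}.
\end{equation}
As $(t_n)$ is controlled, $\omega_\rho(\eta):=\limsup_nd_n^\rho(\eta I)$ tends to $0$ with $\eta$. Below, $(A,A')$ denotes the operator $x\mapsto(Ax,A'x)\in\Hb\oplus\Hb$.

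\emph{Step 1: $\sup_T\lambda(T)=1$.} We claim that, along a subsequence, there are $\varepsilon,\delta>0$, a contraction $L$ and rank-one contractions $L_n$ such that
\begin{equation}\label{eq:rankone}
\mu_n\{\|L_nx\|>\varepsilon\}\ge\delta,\qquad\mu_n\{\|(L-L_n)x\|>s\}\to0\quad\text{for all }s>0.
\end{equation}
If $\limsup_n\mu_n\{|\ip xg|>\varepsilon\}>0$ for some unit vector $g$ and some $\varepsilon>0$, take $L=L_n=q(g)$. Otherwise $\mu_n\{\|P_Nx\|>s\}\to0$ for all $N$ and $s$, and $\Hb$ has infinite dimension. Choosing terms of the sequence and integers $N_1<N_2<\cdots$ alternately, we can arrange that the projections $\Pi_n=P_{N_{n+1}}-P_{N_n}$ satisfy
\[
\mu_n\{\|(I-\Pi_n)x\|>1/n\}\le1/n.
\]
Let $g_n$ be a leading unit eigenvector of $C_{t_n}(I)$, and put $\varepsilon=\sqrt{\lambda(I)}/4$. For large $n$ we have $\int_{\{\|x\|>1\}}\ip{\theta(x)}{g_n}^2\ud\mu_n\ge8\varepsilon^2$. Since $\mu_n\{\|x\|>1\}=1$, this gives $\mu_n\{|\ip x{g_n}|>2\varepsilon\}\ge4\varepsilon^2$. Set
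\[
L_nx=\ip{\Pi_nx}{g_n}\,e_n,\qquad Lx=\sum_nL_nx.
\]
The $\Pi_n$ are mutually orthogonal, so $\|L\|\le1$ and $\|(L-L_n)x\|\le\|(I-\Pi_n)x\|$. Thus \eqref{eq:rankone} holds for large $n$ with $\delta=\varepsilon^2$.

Apply Lemma~\ref{lem:avg} with $\rho=\varepsilon/2$ to $(L_n,0)$ and $J=(L,\eta I)$, where $0<\eta\le1$. The first operator has rank one, so its $\ell_r$ equals $1$ for $r\le\varepsilon$. Moreover $d_n^\rho(L-L_n)\to0$ by \eqref{eq:rankone}. Hence $1-\lambda(J)\le6\,\omega_\rho(\eta)/\delta$, which tends to $0$ with $\eta$. Since $\lambda(I)<1$, the function $\lambda$ is not constant.

\emph{Step 2: condition \eqref{eq:afd} holds.} Suppose that it fails. Then there are $\varepsilon,\delta>0$ with $\limsup_n\mu_n\{\|(I-P_N)x\|>\varepsilon\}>\delta$ for all $N$. Along a subsequence we can therefore find consecutive block projections $\Pi_n=P_{N_{n+1}}-P_{N_n}$ with $\mu_n\{\|\Pi_nx\|>\varepsilon\}>\delta$. Partition the indices into infinitely many infinite sets $\mathcal N_1,\mathcal N_2,\dots$, and put $\Lambda_j=\sum_{n\in\mathcal N_j}\Pi_n$. Then $\sum_j\|\Lambda_j\theta(x)\|^2\le1$, and Fatou's lemma gives, for every $\rho>0$,
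\[
\sum_j\liminf_n\int_{\{\|x\|>\rho/2\}}\|\Lambda_j\theta(x)\|^2\ud\mu_n<\infty.
\]
Together with \eqref{eq:split} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:invisible}
\lim_{j\to\infty}\liminf_nd_n^\rho(\Lambda_j)=0\qquad\text{for every }\rho>0.
\end{equation}

Fix $T\in\GL(\Hb)$ with $\|T\|\le1$, and $0<\eta\le1$. Let $J_j^T=(\Lambda_j,\eta T)$. For $n\in\mathcal N_j$ we have $m^{\mu_n}_\varepsilon(J_j^T)>\delta$. Lemma~\ref{lem:avg} along $\mathcal N_j$ gives, for every $j$,
\[
|\lambda(J_j^T)-\lambda(J_j^I)|\le6\,\omega_{\varepsilon/2}(2\eta)/\delta.
\]
Next take $\rho=\eta/(2\|T^{-1}\|)$, so that $m^{\mu_n}_{2\rho}((0,\eta T))\ge\mu_n\{\|x\|>1\}=1$. Comparing $(0,\eta T)$ with $J_j^T$ gives
\[
|\lambda(T)-\lambda(J_j^T)|\le6\liminf_nd_n^\rho(\Lambda_j).
\]
By \eqref{eq:invisible}, $\lambda(J_j^T)\to\lambda(T)$ as $j\to\infty$, and likewise $\lambda(J_j^I)\to\lambda(I)$. Hence $|\lambda(T)-\lambda(I)|\le6\,\omega_{\varepsilon/2}(2\eta)/\delta$. Letting $\eta\to0$ and using scale invariance, we find that $\lambda$ is constant, contrary to Step~1.

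\emph{Step 3.} The sequence $(\mu_n)$ is therefore relatively compact. By the Portmanteau theorem, a limit point $\mu$ satisfies $\mu\{\|x\|\ge1\}\ge1$ and $\mu\{\|x\|>r\}\le K(r^{-a}+r^{-b})$. So it is nonzero and integrates $\log_+\|x\|$. Finally, by \eqref{eq:cont}, the identity $\|S_r^{\mu_n}(T)\|=\lambda_{rt_n}(T)\,m_r^{\mu_n}(T)$ passes to the limit for all but countably many $r$. This is \eqref{eq:stable}.\qed

\subsection*{Proof of Lemma~\ref{lem:peaks}}

For $\rho>0$ and $s\ge0$ put $f_\rho(s)=\log\Fb(e^s)+\rho s$. This function is locally bounded, $\limsup_{s\to\infty}f_\rho(s)/s=\rho-\alpha$, and
\begin{equation}\label{eq:speed}
f_\rho(s')-f_\rho(s)\le\rho\,(s'-s)\qquad\text{for }s\le s'.
\end{equation}
Let $\mathcal U$ be the set of $\rho$ for which the increments $f_\rho(s')-f_\rho(s)$, $s\le s'$, are unbounded above, and $\mathcal D$ the set for which they are unbounded below. The set $\mathcal U$ is stable under increasing $\rho$ and contains $(\alpha,\infty)$. The set $\mathcal D$ is stable under decreasing $\rho$ and contains $(0,\alpha)$.

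If $\alpha/2\notin\mathcal U$ and $2\alpha\notin\mathcal D$, then $\Fb(rt)/\Fb(t)\le K(r^{-\alpha/2}+r^{-2\alpha})$ whenever $t,rt\ge1$. This is the first case of the lemma.

Otherwise $\mathcal U\cap\mathcal D$ contains $(\alpha/2,\alpha)$ or $(\alpha,2\alpha)$. Let $\rho\in\mathcal U\cap\mathcal D$ and $f=f_\rho$. By local boundedness, for each $n$ there are $n\le s_1\le s_2\le s_3\le s_4$ with $f(s_2)-f(s_1)>n$ and $f(s_3)-f(s_4)>n$. Choose $s^*\in[s_1,s_4]$ such that $f(s^*)>\sup_{[s_1,s_4]}f-1/n$. By \eqref{eq:speed}, we have $s^*-s_1\ge(n-1)/\rho$, and $f\le f(s^*)$ on $[s_4,s_4+(n-1)/\rho]$. Hence $f(s)\le f(s^*)+1/n$ whenever $|s-s^*|\le(n-1)/\rho$. The numbers $t_n=e^{s^*}$ form the sequence required in the second case.\qed

\end{document}
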